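\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\sl Proof\/}:\ \ }{\hfill$\Box$\vspace{\baselineskip}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{On the Halting Time of Coordinate Descent with Quantized Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized distributed coordinate descent in which each of $d$ machines rounds its partial derivative to the nearest multiple of $\Delta$. This algorithm halts by itself once every message rounds to zero, and we determine how long that takes. For $L$-smooth functions with condition number $g$, step size $a/L$, and initial gradient norm at most $r\Delta$, the worst-case expected halting time is of order $(dg/a)\ln(1+r)+d^2g/(1-a)$. The upper and lower bounds match up to absolute constants for all $a\le 1-2^{-d/2}$, provided that $g\ge33$ and $r\ge\sqrt d$. A time of order $d^2g$ is already needed for linear regression, and no adaptive rule for selecting the machines avoids it on the whole class. At the classical step size $1/L$, the worst-case halting time is finite but exponential in $d$.
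\end{abstract}

\section{Introduction}\label{sec:intro}
When an optimization problem is divided among several machines, the numbers they exchange must be rounded. In \cite{el}, El Gamal and Lai studied randomized coordinate descent \cite{nesterov} in which each machine broadcasts one partial derivative through a uniform quantizer of resolution $\Delta$. They treated the rounding error as a bounded noise. For small enough $\Delta$, they showed that a given accuracy is reached after a number of iterations that is linear in the number of machines $d$.

Many other works bound the accuracy of descent methods with inexact updates. Inexact coordinate steps were analyzed in \cite{trg}, and quantized gradient methods in \cite{magnusson,lin}. In \cite{xia1,xia2}, it was shown how stochastic rounding avoids the stagnation caused by rounding to the nearest value. In \cite{kim}, the time that gradient descent with stochastic rounding needs to hit a grid minimizer of a quadratic was shown to range from logarithmic to exponential in $d$.

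The quantizer of \cite{el} has a property that a noise model does not capture: it maps small derivatives to exactly zero. The algorithm can therefore reach a point at which no machine has anything to send, and this point is its final output. How long does it take to get there? One might expect about as long as the unquantized algorithm needs to bring the gradient down to the size of $\Delta$. To our knowledge, this time has not been determined, either for coordinate descent or for gradient descent.

We show that it can be much longer. Let $f$ be $L$-smooth with condition number $g$, let the step size be $a/L$, and let the initial gradient have norm at most $r\Delta$. For $d\ge3$, $g\ge 33$, and $r\ge\sqrt d$, the worst-case expected halting time is
\begin{equation}\label{eq:main}
T^*=\Theta\left(\frac{dg}{a}\ln(1+r)+\frac{d^2g}{1-a}\right),\qquad 0<a\le 1-2^{-d/2},
\end{equation}
with absolute constants. The first term is the usual cost of linear convergence. The second term is caused by quantization, and it does not decrease with $\Delta$. At $a=1$ the time $T^*$ is finite but at least of order $dg2^d$, and for $a>1$ it is infinite. Dividing (\ref{eq:main}) by $d$ gives the worst-case stagnation time of gradient descent with rounding to the nearest point of a fixed grid.

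The closest techniques come from threshold networks. There, transients are bounded by energy functions \cite{go}, and exponentially long transients are known \cite{hl,gm}. Those results do not give the dependence on a step size or a condition number. Using $f$ itself as the energy would lose a factor $1/a$ in the second term of (\ref{eq:main}), which is a factor $g$ at the step size of \cite{el}. We use instead the decrease of $f$ that remains available after a charge for the distance moved. This idea is related to dry friction \cite{aa} and to the proximal Polyak--{\L}ojasiewicz inequality \cite{kns}. Our lower bounds adapt chip-firing games \cite{bls} and the Gray code path familiar from \cite{km}. We realize them on strongly convex functions, in part by the interpolation theorem of \cite{thg}.

Sections~\ref{sec:formulation} and \ref{sec:algorithm} describe the model and define the halting time. Section~\ref{sec:analysis} proves the upper bound. Section~\ref{sec:examples} constructs the matching examples and completes the proof of (\ref{eq:main}). Section~\ref{sec:conclusion} concludes.

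\section{Problem Formulation}\label{sec:formulation}
The objective $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $m$-strongly convex, that is,
\[
\frac m2\|x'-x\|^2\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le\frac L2\|x'-x\|^2
\]
for all $x,x'$. Its minimizer is $x^*$, and $g=L/m>1$. Machine $i$ can compute $\partial_if$. As in \cite{el}, its message is $Q(\partial_if(x))$, where
\[
Q(s)=\Delta\,[s/\Delta],\qquad [s]=\lfloor s+1/2\rfloor .
\]
The machine is \emph{silent} at $x$ if its message is zero, which means that $-\Delta/2\le\partial_if(x)<\Delta/2$. Otherwise it is \emph{active}.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $e_i$ for the $i$th unit vector, $\one$ for the vector of ones, and $s_+=\max\{s,0\}$.

\section{Quantized Randomized Coordinate Descent}\label{sec:algorithm}
The algorithm below is that of \cite{el}, without a preset number of iterations. Our step size $h$ equals $td$ in the notation of \cite{el}, where the choice $h=1/(gL)$ is made.

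\begin{center}
\begin{tabular}{l}
{\bf Algorithm:} Quantized Randomized Coordinate Descent\\
\hline\hline
1: {\bf for} $j=0,1,2,\dots$ {\bf do}\\
2: \quad draw $i$ uniformly from $\{1,\dots,d\}$, independently of the past\\
3: \quad machine $i$ broadcasts $Q(\partial_if(x_j))$\\
4: \quad every machine sets $x_{j+1}=x_j-hQ(\partial_if(x_j))e_i$\\
5: {\bf end for}
\end{tabular}
\end{center}

An iteration with a nonzero message is a \emph{move}. The \emph{halting time} is
\[
T=\inf\{j:\text{ all machines are silent at }x_j\}.
\]
The iterate never changes after time $T$. The machines know this once each of them has sent a zero since the last move. By strong convexity, the output always satisfies
\begin{equation}\label{eq:floor}
\|x_T-x^*\|\le\frac{\Delta\sqrt d}{2m}.
\end{equation}
We let $T^*$ be the supremum of $\E T$ over all $f$ and $x_0$ with $\|\nabla f(x_0)\|\le r\Delta$.

It is convenient to rescale. Set
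\[
z=\frac{x}{h\Delta},\qquad F(z)=\frac{f(h\Delta z)}{h\Delta^2},\qquad a=hL,\qquad \mu=hm=\frac ag,\qquad \beta=a-\mu .
\]
Then $F$ is $a$-smooth and $\mu$-strongly convex, and every such $F$ arises in this way. With $y=\nabla F(z)=\nabla f(x)/\Delta$, the update becomes $z_i\leftarrow z_i-[y_i]$. In particular, $T^*$ depends only on $d$, $g$, $a$, and $r$.

We call an instance \emph{sequential} if exactly one machine is active at every point visited before halting. Its sequence of moves is deterministic, and the waiting time for each move is geometric with mean $d$. Hence a sequential instance with $N$ moves has
\begin{equation}\label{eq:seq}
\E T=dN.
\end{equation}

\section{Halting Time Analysis}\label{sec:analysis}
This section bounds the halting time from above. For $0<a\le1$, let $\tau=(1-a)^2/2$ and define
\[
W(z)=\max_{v}\big\{F(z)-F(v)-\tau\|v-z\|_1\big\}\ge0,\qquad V(z)=\sqrt{2\mu W(z)} .
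\]

\begin{lemma}\label{lem:pot}
Let $y=\nabla F(z)$ and $\delta_i=(|y_i|-1/2)_+$. Then
\begin{equation}\label{eq:V}
V(z)\le\min\big\{\|y\|,\ \|\delta\|+a\sqrt d\big\}.
\end{equation}
If a move of machine $i$ takes $z$ to $z'$, then
\begin{equation}\label{eq:drop}
W(z)-W(z')\ \ge\ F(z)-F(z')-\tau\|z-z'\|_1\ \ge\ \frac{a(1-a)}2+\frac{\delta_i+\delta_i^2}4 .
\end{equation}
\end{lemma}
\begin{proof}
Bound $F(v)$ from below by strong convexity and maximize over each coordinate of $v-z$. This gives $2\mu W(z)\le\sum_i(|y_i|-\tau)_+^2$. Since $\tau\ge0$ and $\tau\ge1/2-a$, we obtain (\ref{eq:V}).

The first inequality in (\ref{eq:drop}) follows by inserting the maximizer for $z'$ into the definition of $W(z)$ and using the triangle inequality. For the second, let $s=|[y_i]|$. Then $|y_i|=\delta_i+1/2$ and $\max\{1,\delta_i\}\le s\le1+\delta_i$. By smoothness,
\[
F(z)-F(z')-\tau s\ge s\Big(|y_i|-\frac{as}2-\tau\Big)\ge s\Big(\frac{a(1-a)}2+\Big(1-\frac a2\Big)\delta_i\Big).
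\]
The claim follows from $s\ge1$, $s\ge(1+\delta_i)/2$, and $a\le1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<a\le1$ and $\|\nabla f(x_0)\|\le r\Delta$. There is a stopping time $T_1\le T$ with
\[
\E T_1\le\frac{16dg}a\ln(1+r),
\]
from which on all iterates $x_j$ lie in one ball of radius $2a\Delta\sqrt d/m$, and at most
\[
N_*=\min\Big\{\frac{4dg}{1-a},\ (11g)^d\Big\}
\]
moves occur. Consequently,
\begin{equation}\label{eq:upper}
\E T\le d\Big(\frac{16g}a\ln(1+r)+N_*\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $T_1$ be the first $j$ with $V(z_j)\le2a\sqrt d$. We consider the two phases separately.

{\bf Phase 1} ($j<T_1$):

By (\ref{eq:V}), we have $\|\delta\|\ge V/2>0$, so the algorithm has not halted. Every machine with $\delta_i>0$ is active. By (\ref{eq:drop}), the conditional expected decrease of $W$ in one iteration is at least
\[
\frac{\|\delta\|_1+\|\delta\|^2}{4d}\ge\frac{V(1+V)}{16d}.
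\]
As a function of $W$, the quantity $\ln(1+V)$ is concave, with derivative $\mu/(V(1+V))$. Its conditional expected decrease is therefore at least $\mu/(16d)$. It is nonnegative, and by (\ref{eq:V}) it starts at or below $\ln(1+r)$. Summing over the iterations gives $\E T_1\le(16d/\mu)\ln(1+r)$.

{\bf Phase 2} ($j\ge T_1$):

Let $\bar z=z_{T_1}$. Then $W(\bar z)\le2a^2d/\mu=2adg$. For $a<1$, each move lowers $W$ by at least $a(1-a)/2$, so at most $4dg/(1-a)$ moves remain.

The function $G(v)=F(v)+\tau\|v-\bar z\|_1$ is $\mu$-strongly convex, and its minimum is $F(\bar z)-W(\bar z)$. Summing the second inequality of (\ref{eq:drop}) over the moves gives $G(z_j)\le F(\bar z)$. Hence every $z_j$ is within $\sqrt{2W(\bar z)/\mu}\le2g\sqrt d$ of the minimizer of $G$. In the original units, this is the stated radius.

The iterates lie in $z_0+\mathbb Z^d$. The unit cubes centered at the lattice points of this ball lie in a ball of radius $2.5g\sqrt d$, whose volume is at most $(2.5g\sqrt{2\pi e})^d\le(11g)^d$. It remains to show that no point is revisited. By (\ref{eq:drop}), a move never increases $F$, and it can leave $F$ unchanged only if $a=1$ and $|y_i|=1/2$. In that case $y_i=+1/2$, because the machine is active, and the move lowers $z_i$. Thus the moves cannot form a cycle, and at most $(11g)^d$ of them remain.

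Finally, every iteration before $T$ is a move with conditional probability at least $1/d$. This gives (\ref{eq:upper}).
\end{proof}

Note that when several machines update simultaneously from the same point, the right-hand sides of (\ref{eq:drop}) add up, since the smoothness bound is separable. If each machine takes part in each iteration with conditional probability at least $\theta$, the same proof gives (\ref{eq:upper}) with the leading factor $d$ replaced by $1/\theta$. The case $\theta=1$ is gradient descent with a rounded gradient.

\section{Worst-Case Examples}\label{sec:examples}
This section shows that Theorem~\ref{thm:upper} is tight. We assume $0<a\le1$ until Theorem~\ref{thm:main}. In Theorems~\ref{thm:ring}--\ref{thm:counter}, every entry of the initial gradient of $F$ has magnitude at most one, so the instances are admissible whenever $r\ge\sqrt d$.

\subsection{A linear regression problem}
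In the first example, the machines form a ring, and each move activates the next machine.

\begin{theorem}\label{thm:ring}
For $d\ge3$, there is a sequential instance with a least-squares objective and
\[
\E T=d^2K_0,\qquad K_0=\big\lceil3(g-1)/16\big\rceil .
\]
\end{theorem}
\begin{proof}
Take indices modulo $d$, let $b=\beta/4$, and start from $z=0$ with
\[
F(z)=\frac b2\sum_{i=1}^d(z_i-z_{i+1})^2+\frac\mu2\|z\|^2-\langle c,z\rangle,\qquad c=\Big(\frac12-\frac b4\Big)\one+b(e_1-e_d).
\]
Up to a constant, $F$ is a sum of squares of affine functions. The eigenvalues of its Hessian lie in $[\mu,\mu+4b]=[\mu,a]$.

Raising $z_i$ by one adds $b(e_{i-1}-2e_i+e_{i+1})-\mu e_i$ to $-\nabla F$. By induction, at $z=k\one+e_1+\dots+e_{i-1}$ with $1\le i\le d$, we have
\[
-\nabla F(z)=\Big(\frac12-\frac b4\Big)\one-\mu z+b(e_i-e_{i-1}).
\]
Entry $i$ equals $1/2+3b/4-\mu k$. It is less than one, and it exceeds $1/2$ exactly when $k<\lceil3b/(4\mu)\rceil=K_0$. All other entries are less than $1/2$. As long as no coordinate of $z$ exceeds $K_0$, every entry is at least
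\[
\frac12-\frac{5b}4-\mu K_0>\frac12-2b-\mu\ge-\frac12 .
\]
Hence machines $1,\dots,d$ raise their coordinates in turn, and the algorithm halts at $K_0\one$ after $dK_0$ moves. We conclude by (\ref{eq:seq}).
\end{proof}

Note that the iterate travels a substantial distance during this time. After half of the moves, it is still at least $h\Delta K_0\sqrt d/2$ away from $x_T$. For $a=1/2$ and $g\ge2$, this is a constant fraction of the error bound (\ref{eq:floor}).

\subsection{Adaptive selection of the machines}
On the ring, one could save a factor $d$ by guessing the next active machine. We now construct examples in which guessing is impossible. For two triples $P=(z,y,\phi)$ and $P'=(z',y',\phi')$, each consisting of a point, a gradient, and a function value, define the \emph{margin}
\[
M(P,P')=\phi-\phi'-\langle y',z-z'\rangle-\frac\mu2\|z-z'\|^2-\frac{\|y-y'-\mu(z-z')\|^2}{2\beta}.
\]
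We use the following known result.

\begin{lemma}[Taylor, Hendrickx, and Glineur \cite{thg}]\label{lem:interp}
Given finitely many triples, there is an $a$-smooth and $\mu$-strongly convex function $F$ with $F(z)=\phi$ and $\nabla F(z)=y$ for each triple if and only if $M(P,P')\ge0$ for all ordered pairs of them.
\end{lemma}

Assume that $g\ge33$, so that $\mu\le\beta/32$, and let $K=\lfloor(g-1)/32\rfloor\ge g/65$. Split $2n$ coordinates into groups $A$ and $B$ of size $n$. A \emph{sweep} raises each coordinate of one group by one, in any order. A \emph{sweep path} $u_0,\dots,u_{nK}$ starts at $u_0=0$ and makes $K$ sweeps, of the groups $A,B,A,\dots$ in turn.

\begin{lemma}\label{lem:sweep}
For every sweep path, there are triples $P_l=(u_l,y_l,\phi_l)$, $0\le l\le nK$, with the following properties.
\begin{enumerate}
\item All entries of $y_l$ lie in $[-1/2,-3/8]$. For $l<nK$, the entry of the coordinate raised next equals $-1/2$.
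\item $M(P_j,P_l)>0$ for $j\ne l$, and $M(P_j,P_l)\ge\beta/256$ if $j-l$ is odd.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar u_A$ and $\bar u_B$ be the means of $u$ over the two groups, and set
\[
q(u)=\tfrac12\|u\|^2-n\bar u_A\bar u_B+n\bar u_B .
\]
Then $\partial_iq=u_i-\bar u_B$ on $A$ and $\partial_iq=u_i-\bar u_A+1$ on $B$, and these derivatives sum to $n$. During a sweep, they equal $0$ at the coordinates waiting to be raised, equal $1$ at those already raised, and lie in $[0,1]$ on the other group. Hence $\|\nabla q(u_l)\|^2\le n$. Since $\partial_i^2q=1$, we also have $q(u_l)=l/2$. The Hessian $\Lambda$ of $q$ has eigenvalue $0$ on $\one$, and its other eigenvalues belong to $\{1,2\}$.

Let $\nu=2\mu/n$, and let $\phi_l$ and $y_l$ be the value and the gradient at $u_l$ of
\[
\frac\beta{16}q(u)+\nu q(u)^2-\frac12\langle\one,u\rangle .
\]
Thus $y_l=\alpha_l\nabla q(u_l)-\one/2$, where $\alpha_l=\beta/16+\nu l\in[\beta/16,\beta/8]$. This proves the first property.

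For the second, let $\xi=u_j-u_l$, $\sigma=\xi^\top\Lambda\xi$, and $D=j-l=\langle\one,\xi\rangle$. The spectrum of $\Lambda$ gives $\|\xi\|^2\le\sigma+D^2/(2n)$ and $\|\Lambda\xi\|^2\le2\sigma$. Direct expansion gives $\phi_j-\phi_l-\langle y_l,\xi\rangle=\alpha_l\sigma/2+\nu D^2/4$. Therefore,
\begin{equation}\label{eq:breg}
\phi_j-\phi_l-\langle y_l,\xi\rangle-\frac\mu2\|\xi\|^2\ge\frac{\alpha_l-\mu}2\sigma+\frac{\mu D^2}{4n}\ge0 .
\end{equation}
Adding (\ref{eq:breg}) to its counterpart with $j$ and $l$ exchanged shows that $\langle y_j-y_l,\xi\rangle\ge\mu\|\xi\|^2$. Hence
\[
\|y_j-y_l-\mu\xi\|^2\le\|y_j-y_l\|^2=\|\alpha_l\Lambda\xi+\nu D\nabla q(u_j)\|^2\le4\alpha_l^2\sigma+\frac{8\mu^2D^2}n .
\]
Together with (\ref{eq:breg}), this yields
\[
M(P_j,P_l)\ge\Big(\frac{\alpha_l}2-\frac{2\alpha_l^2}\beta-\frac\mu2\Big)\sigma+\Big(\frac14-\frac{4\mu}\beta\Big)\frac{\mu D^2}n\ge\frac{\beta\sigma}{128}+\frac{\mu D^2}{8n},
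\]
where we used $\mu\le\beta/32$ and $\alpha/2-2\alpha^2/\beta\ge3\beta/128$ on $[\beta/16,\beta/8]$. The bound is positive for $D\ne0$. If $D$ is odd, the $2n$ integer entries of $\xi$ are not all equal. The squared distance from $\xi$ to the line spanned by $\one$ is then at least $1/2$, so $\sigma\ge1/2$.
\end{proof}

A \emph{selection rule} replaces line 2 of the algorithm by any choice based on the problem parameters, the starting point, the past messages, and independent randomness.

\begin{theorem}\label{thm:rule}
Let $d\ge2$ and $g\ge33$. For every selection rule, there is an instance with $\E T\ge d^2g/1040$.
\end{theorem}
\begin{proof}
Let $n=\lfloor d/2\rfloor$, and draw the orders of the $K$ sweeps independently and uniformly. If $d$ is odd, append a zero to all points and gradients. For each $l<nK$, slightly decrease the entry of $y_l$ at the coordinate raised next. The finitely many margins between distinct triples remain positive if the change is small enough. Lemma~\ref{lem:interp} then gives a sequential instance that starts at $0$ and follows the sweep path.

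Suppose that $k$ coordinates remain in the current sweep. Given the history up to the last move, the active machine is uniform among these $k$, and every other machine answers zero. Finding it takes at least $(k+1)/2$ iterations on average. The mean of $T$ over the random instance is thus at least
\[
K\sum_{k=1}^n\frac{k+1}2=\frac{Kn(n+3)}4\ge\frac g{65}\cdot\frac{d^2}{16},
\]
and some instance attains this bound.
\end{proof}

\subsection{Step sizes close to $1/L$}
To obtain the factor $1/(1-a)$, we make $p$ further machines run through a binary counter between any two moves of a sweep path.

Let $J=2^p-1$. For $0\le k\le J$, let $k_0,\dots,k_{p-1}$ be the binary digits of $k$, starting from the least significant one, and let $k_p=0$. The Gray code lists the vertices $v_0,\dots,v_J$ of $\{\pm1/2\}^p$ by
\[
v_{k,i}=(k_i\oplus k_{i+1})-1/2,\qquad 0\le i<p .
\]
The vertices $v_k$ and $v_{k+1}$ differ only in coordinate $i(k)$, the number of trailing ones of $k$. The vertices $v_0$ and $v_J$ differ only in coordinate $p-1$. The \emph{mirror image} of a triple is obtained by negating this coordinate in both the point and the gradient. Mirroring both triples of a pair preserves their margin.

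\begin{lemma}\label{lem:gray}
If $1-a<2^{-p-11}\beta$, there are triples $R_k=(v_k,y_k,\phi_k)$, $0\le k\le J$, with the following properties.
\begin{enumerate}
\item For $k<J$, entry $i(k)$ of $y_k$ has the sign of $v_{k,i(k)}$ and magnitude in $(1/2,1)$. All other entries, including all entries of $y_J$, have magnitude less than $1/2$.
\item $M(R_j,R_k)>0$ for $j\ne k$.
\item The margin between any $R_j$ and the mirror image of any $R_k$, in either order, is at least $-\beta/1024$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_i(k)=\sum_{t\le i}(2k_t-1)2^t$. This is an odd integer of magnitude less than $2^{i+1}$. When $k$ increases by one, $S_i$ is negated if $i<i(k)$, passes from $-1$ to $1$ if $i=i(k)$, and increases by $2$ if $i>i(k)$. In each case,
\begin{equation}\label{eq:lip}
\big|\,v_{k+1,i}|S_i(k+1)|-v_{k,i}|S_i(k)|\,\big|\le1 .
\end{equation}
Let $I=\{i_1>i_2>\cdots\}$ be the set of coordinates in which $v_j$ and $v_k$ differ. The digits $j_t$ and $k_t$ differ exactly when an odd number of elements of $I$ are at least $t$. Hence $j-k=S_{i_1}(j)-S_{i_2}(j)+S_{i_3}(j)-\cdots$, and
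\begin{equation}\label{eq:dist}
|j-k|\le\sum_{i\in I}|S_i(j)| .
\end{equation}

Let $\eta=2^{-p-12}\beta$. Set $w_{k,i}=8\eta|S_i(k)|$, except that $w_{k,i(k)}=-\eta$ for $k<J$. Define
\[
\psi_{k,i}=2v_{k,i}w_{k,i},\qquad y_k=av_k-\psi_k,\qquad \phi_k=-2\eta k .
\]
Then $y_{k,i}=2v_{k,i}(a/2-w_{k,i})$. The hypothesis gives $1/2<a/2+\eta<1$, and the nonexceptional weights lie in $(0,\beta/512]$. This proves the first property.

Since $\|v_j\|=\|v_k\|$, we have $-\langle v_k,v_j-v_k\rangle=\|v_j-v_k\|^2/2$. Expanding the margin, we get
\begin{align}
M(R_j,R_k)&=\phi_j-\phi_k+\langle\psi_j,v_j-v_k\rangle-\frac{\|\psi_j-\psi_k\|^2}{2\beta}\nonumber\\
&=2\eta(k-j)+\sum_{i\in I}w_{j,i}-\frac{\|\psi_j-\psi_k\|^2}{2\beta}.\label{eq:M}
\end{align}
Let $j\ne k$. We claim that the first two terms of (\ref{eq:M}) add up to at least $\eta|j-k|$.

{\bf Case 1} ($k=j+1$): Here $I=\{i(j)\}$, and the two terms add up to $2\eta-\eta$.

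{\bf Case 2} ($k\ne j+1$): Here $I$ contains a nonexceptional index of $w_j$. The exceptional index, if present, contributes $1$ to (\ref{eq:dist}). Therefore,
\[
\sum_{i\in I}w_{j,i}\ge8\eta\max\{1,|j-k|-1\}-\eta\ge3\eta|j-k|,
\]
which proves the claim.

By (\ref{eq:lip}), and since an exception changes a weight by $9\eta$, each entry of $\psi_j-\psi_k$ has magnitude at most $16\eta|j-k|+18\eta\le34\eta|j-k|$. Also, $|\psi_{k,i}|\le16\eta2^i$ gives
\begin{equation}\label{eq:l1}
\|\psi_j-\psi_k\|_1\le\|\psi_j\|_1+\|\psi_k\|_1\le32\eta2^p=\beta/128 .
\end{equation}
The term subtracted in (\ref{eq:M}) is thus at most $(34/256)\eta|j-k|$. This proves the second property.

Both (\ref{eq:M}) and (\ref{eq:l1}) remain valid when one of the triples is mirrored, with $I$ the set in which the two points then differ. At most one weight $w_{j,i}$ is negative. Hence the margin is at least $-2\eta J-\eta-2^{-15}\beta\ge-\beta/1024$.
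\end{proof}

\begin{theorem}\label{thm:counter}
Let $g\ge33$, and let $n,p\ge1$ be integers with $2n+p\le d$. If $1-a<2^{-p-11}\beta$, there is a sequential instance with $\E T\ge dnK2^p$.
\end{theorem}
\begin{proof}
Fix a sweep path and its triples $P_l$. For $0\le l\le nK$ and $0\le k\le J$, combine $P_l$ with $R_k$ if $l$ is even, and with the mirror image of $R_k$ if $l$ is odd. To combine two triples, concatenate their points, concatenate their gradients, pad both with zeros to dimension $d$, and add their values.

The margin of two combined triples is the sum of the margins of their parts. If the two values of $l$ have the same parity, both margins are nonnegative, and at least one is positive for distinct triples. If the parities differ, the sum is at least $\beta/256-\beta/1024>0$.

All margins between distinct triples are thus positive. At each index $(l,J)$ with $l<nK$, we can therefore slightly decrease the gradient entry of the coordinate that the sweep path raises next. Let $F$ be given by Lemma~\ref{lem:interp}, and start from the point with index $(0,0)$.

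At $(l,k)$ with $k<J$, only counter coordinate $i(k)$ is active, and its move leads to $(l,k+1)$. At $(l,J)$ with $l<nK$, only the next coordinate of the sweep path is active. Its move leads to $(l+1,0)$, because mirroring exchanges $v_0$ and $v_J$. At $(nK,J)$ all machines are silent. The instance is sequential, with $(nK+1)2^p-1\ge nK2^p$ moves.
\end{proof}

\subsection{The worst-case halting time}
We now combine the bounds.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $g\ge33$, and $r\ge\sqrt d$.
\begin{enumerate}
\item If $0<a\le1-2^{-d/2}$, then (\ref{eq:main}) holds with absolute constants.
\item If $1-2^{-d/2}<a\le1$, then
\[
\Omega(d^2g\,2^{d/2})\le T^*\le O(dg\ln(1+r))+d(11g)^d .
\]
For $a=1$, we also have $T^*\ge dg2^d/260$.
\item If $a>1$, then $T^*=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}.

For the first term of (\ref{eq:main}), take $F(z)=\mu\|z\|^2/2$ with initial gradient $re_1$. This instance is sequential. A move replaces $y_1+1/2$ by at least $(1-\mu)(y_1+1/2)$, and halting requires $y_1+1/2<1$. Since $\mu\le1/2$, the number of moves is at least
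\[
\frac{\ln(r+1/2)}{2\mu}\ge\frac{g\ln(1+r)}{4a}.
\]

For the second term, Theorem~\ref{thm:ring} suffices if $1-a>2^{-13}$. Otherwise $d\ge26$ and $\beta>1/2$. Let $p$ be the largest integer with $2^p(1-a)\le2^{-12}$, so that $1\le p\le d/2$ and $2^p>2^{-13}/(1-a)$. Theorem~\ref{thm:counter} with $n=\lfloor d/4\rfloor$ gives $T^*=\Omega(d^2g/(1-a))$. The larger of the two lower bounds is at least half of their sum, which proves part 1.

For part 2, use Theorem~\ref{thm:ring} if $d<26$. Otherwise, use Theorem~\ref{thm:counter} with $n=\lfloor d/4\rfloor$ and $p=\lfloor d/2\rfloor-12$. For $a=1$, we may also take $n=1$ and $p=d-2$.

For part 3, take $F(z)=a\|z\|^2/2$ with initial gradient $e_1/2$. Then $y_1$ stays in $1/2+a\mathbb Z$, which does not meet $[-1/2,1/2)$.
\end{proof}

Note that the step size of \cite{el} has $a=1/g$, for which $T^*=\Theta(dg^2\ln(1+r)+d^2g)$. All step sizes with $\ln(1+r)/d\le a\le1/2$ give the same order $d^2g$. By Theorem~\ref{thm:rule}, uniform selection is optimal up to a constant factor in this range.

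The instances in parts 1 and 2 are sequential, so gradient descent with a rounded gradient follows the same paths, at one move per iteration. Together with the note after Theorem~\ref{thm:upper}, this shows that its worst-case halting time in the range of part 1 is
\[
\Theta\Big(\frac ga\ln(1+r)+\frac{dg}{1-a}\Big).
\]
This grows linearly with the dimension, although the convergence rate of exact gradient descent does not depend on it.

\section{Conclusion}\label{sec:conclusion}
We have determined the worst-case time until all machines fall silent in quantized randomized coordinate descent. After a phase of linear convergence, up to order $dg/(1-a)$ nonzero messages remain, and they can be forced to occur one at a time. The halting time is therefore quadratic in the number of machines for moderate step sizes, and exponential at step size $1/L$. We have not determined the base of this exponential, or whether the factor $1/(1-a)$ is attained by quadratic objectives.

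\end{document}
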